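# Randomized Online Trading on Bounded-Degree Inventory Networks: The Worst-Case Competitive Ratio Is ln θ + Θ(√ln θ)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When marginal revenues lie in [1, θ], a single inventory can be sold online with competitive ratio (CR) L = 1 + ln θ. Lin, Mo, Su and Chen showed that letting many divisible inventories share a per-slot allowance adds less than one to this ratio. We ask whether the cost of coupling stays additive when units are indivisible and the coupling lasts for the whole horizon, as in network revenue management. If each product shares a resource with at most Δ others, we prove that some randomized algorithm has CR L + O((Δ+1)⁴√L) against an oblivious adversary. This holds for any number of products and any integer capacities. The order √L is optimal: for an absolute constant Δ₀ and all large θ, some unit-capacity network of degree at most Δ₀ forces a CR of L + Ω(√L). The algorithm comes from a divide-and-conquer reduction and a minimax argument, with no bound on its running time.

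## 1 INTRODUCTION

An airline's itineraries compete for seats, and a hotel's multi-night stays compete for rooms. In such problems, a sale of one product permanently reduces what can be sold of others. We model this with N inventories of indivisible units. In slot t the seller picks a vector v_t = (v_{i,t}) ∈ ℤ₊^N, and the offline problem is

max Σ_t Σ_i g_{i,t}(v_{i,t})  (1)

s.t. Σ_t v_t ∈ X,  (2)

v_t ∈ V_t for all t.  (3)

The finite set X ⊂ ℤ₊^N is known in advance. It is given by a list of arbitrary downward-closed constraints, each involving some of the inventories. The *coupling graph* G joins two inventories if they occur in a common constraint. We use the following notation.

- Δ is the maximum degree of G, d = Δ + 1, and N[i] consists of i and its neighbors.
- C_i = max{x_i : x ∈ X} ≥ 1 is the capacity of inventory i.
- κ is the largest ratio C_i/C_j over adjacent pairs, or 1 if G has no edges.

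The main example is a *network*. Resource j has a positive integer capacity c_j, and each unit of product i consumes one unit of every resource in a fixed nonempty bundle.

The set V_t and the functions g_{i,t} are revealed in slot t, and the choice of v_t is final. The horizon is unknown. Each V_t is an arbitrary nonempty downward-closed set, so allowances, rate limits and menus are all covered. We may assume v_i ≤ C_i on V_t. Each g_{i,t} vanishes at 0 and has nonincreasing increments in [1, θ].

The CR of a randomized algorithm is the supremum of OPT/E[ALG] over inputs fixed in advance, where OPT is the optimum of (1)–(3). We write CR(X) for the best possible CR. A single inventory already forces CR(X) ≥ L = 1 + ln θ [1, 6]. All constants hidden by O(·) and Ω(·) are absolute.

## 2 OUR APPROACH AND MAIN RESULTS

Lin et al. [3] first divide each slot's allowance and then treat the inventories separately. We keep this two-step structure, but we divide the constraint X.

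1. **Step-I:** At a random time of its own, each inventory may receive one *allotment* of units. Together, the allotments satisfy X.
2. **Step-II:** Each inventory sells from its allotment.

Step-II rests on an observation from [3] about CR-Pursuit [2]: an α-competitive seller needs only about a 1/α share of each slot. This lets us replace random stocks by their means.

In Step-I, neighbors must take their allotments from the same point of X, although their prices move at different times. We give each inventory a smooth clock that follows its shadow price, and we show that neighboring clocks disagree by only O(√L) in total.

**Theorem 1.** For every X as in Section 1 and every θ ≥ 1,

CR(X) ≤ L + O(d³(√L + ln(2L)·ln(dκ))).

**Theorem 2.**

(a) Every network satisfies CR(X) ≤ L + O(d⁴√L), whatever its size and capacities.

(b) There is an absolute constant Δ₀ such that, for all large θ, some unit-capacity network with Δ ≤ Δ₀ has CR(X) ≥ L + Ω(√L). This holds even if each slot offers one unit of one product.

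Thus, for every fixed Δ ≥ Δ₀, the worst CR over networks of degree at most Δ is ln θ + Θ(√ln θ).

The divisible problems of [3, 4, 5] correspond to an edgeless G, and their CR is L + O(1). The same is known for indivisible units when each buyer takes one unit [4, 6]. Part (a) shows that the leading term survives when inventories are coupled through (2). Part (b) shows that the additive constant does not.

For networks, the logarithmic guarantees of [7, 8] require large capacities or fractional sales. With small capacities, the general technique we know of is classify-and-randomly-select [9], which multiplies ln θ by a factor that grows with the bundle size. We are not aware of an earlier bound with leading constant 1 that holds uniformly over bounded-degree networks.

Kesselheim et al. [10] developed minimax and posterior sampling as a general route to competitive algorithms, mainly for fractional problems. We follow that route. Our coordination of neighbors is a form of correlated rounding [11]. The lower bound uses a dictatorship test [12, §7.1] and the reductions of [13, 14]. The new ingredients are the clocks and tilted posteriors of Section 4 and the price process of Section 6.

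## 3 STEP-II: FROM ALLOTMENTS TO SALES

An *allotment policy* acts at time 0 and after seeing each slot. It may give each inventory i one allotment x_i, at a time t_i. The vector of allotments, with 0 for unserved inventories, must lie in X.

Take a finite probability space with a filtration F_0 ⊂ … ⊂ F_T, where F_0 is trivial. Let μ_1, …, μ_N be supermartingales with values in [0, θ]. Define:

- A(μ), the maximum of E Σ_i x_i μ_i(t_i) over allotment policies;
- M_i = max_t μ_i(t) if this maximum is at least 1/2, and M_i = 0 otherwise;
- h(w) = max_{x∈X} w·x.

Color G properly with d colors. Giving C_i to every inventory of one uniformly random color is feasible, and it allots C_i/d to i on average. Hence

Σ_i C_i μ_i(0) ≤ d·A(μ).  (4)

**Proposition 3.** If E h(M) ≤ β·A(μ) for all such μ, then CR(X) ≤ β + 2d.

*Proof.* A *plan* consists of a randomized allotment policy and, for each input prefix, a distribution of a vector v_t ∈ V_t. Let I_i(t) be the expected allotment of i up to and including slot t. On every input we require

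2 Σ_{s≤t} E v_{i,s} ≤ β·I_i(t) for all i, t.  (5)

The *worth* of the plan on an input is 2 Σ_{i,t} E g_{i,t}(v_{i,t}).

*Executing a plan.* Let α = β + 2d. With probability 2d/α, allot a random color class at time 0. Otherwise run the plan's policy.

Just before the sale in slot t, let S_i be the unsold part of the allotment of i, and put m_i = α·E[S_i]/C_i. Draw v = v_t independently. Sell an unbiased rounding of 2v_iS_i/(m_iC_i) to an adjacent integer.

The expected sale is 2E[v_i]/α. By induction and (5),

m_i = 2 + (βI_i(t) − 2Σ_{s<t} E v_{i,s})/C_i ≥ 2.

So the sale is at most min(v_i, S_i), and it is feasible. Concavity gives g_{i,t}(k) ≥ (k/v_i)g_{i,t}(v_i) for k ≤ v_i. The expected revenue is therefore at least the worth divided by α.

*Finding a plan of worth at least OPT.* Describe the policy by the unconditional probabilities of its transitions among the finitely many allotment states. A plan is then a point in a product of compact polytopes. Each of its constraints, and its worth on each input, is linear in finitely many coordinates.

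By Tychonoff's theorem it suffices to handle finitely many inputs. By the minimax theorem it suffices to reach expected worth E[OPT] under any prior on them. Pad these inputs with empty slots to a common length, and let F_t be generated by the first t slots.

Dualize (5) with adapted multipliers λ_i(t) ≥ 0. The process μ_i(t) = E[Σ_{s≥t} λ_i(s) | F_t] is a nonnegative supermartingale. By LP duality, the best expected worth equals, for some such μ,

2E Σ_t U_t + βA(μ), where U_t = max_{v∈V_t} Σ_i (g_{i,t}(v_i) − μ_i(t)v_i).

Replacing μ_i by min(μ_i, θ) keeps it a supermartingale, preserves U_t, and does not increase A. So assume μ_i ≤ θ.

Let y be an offline optimum, and write s_{i,t} = (g_{i,t}(y_{i,t}) − μ_i(t)y_{i,t})⁺.

- If μ_i(t) < 1/2, then g_{i,t}(y_{i,t}) ≤ 2s_{i,t}, because marginal revenues are at least 1.
- Otherwise, g_{i,t}(y_{i,t}) ≤ s_{i,t} + M_i y_{i,t}.

Since V_t is downward closed, Σ_i s_{i,t} ≤ U_t. Thus OPT ≤ 2Σ_t U_t + h(M), and the hypothesis finishes the proof. ∎

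## 4 STEP-I: ALLOTMENT BY LOCAL CLOCKS

Put ℓ = 1 + ln(2θ). Theorem 1 follows from Proposition 3 and the next statement.

**Proposition 4.** E h(M) ≤ (ℓ + O(d³(√ℓ + ln ℓ·ln(dκ))))·A(μ).

### 4.1 Passing to continuous time

We may assume that μ is bounded away from 0, by using (1−ε)μ + εθ and letting ε → 0.

Realize the probability space on a Brownian motion B with filtration (𝒢_s). To do so, let the atom of F_t be a function of the atom of F_{t−1} and of B(t) − B(t−1). For s ∈ (t−1, t], set μ_i(s) = E[μ_i(t) | 𝒢_s].

After seeing slot t, a policy can sample B on (t−1, t] from its conditional law. It can then carry out every allotment that a continuous-time policy would make in that interval. The expected value is unchanged, by the definition of μ_i(s). So continuous-time policies earn at most A(μ).

Let K_i be the compensator in the Doob decomposition of C_iμ_i, held at the value K_i(t) on (t−1, t]. Then C_iμ_i + K_i is a continuous martingale. Let Y_i be this martingale stopped on reaching C_iθ. We have

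Y_i ≥ C_iμ_i,  Y_i(0) = C_iμ_i(0),  E K_i(T) ≤ Y_i(0).

### 4.2 The clock of one path

A *path with floor a* is a continuous martingale Y on [0, T] that is bounded away from 0 and satisfies Y ≤ 2θa. For example, Y_i has floor C_i/2. Write

dY = Yσ dB,  y = ln Y,  Y\*(s) = max_{r≤s} Y(r),  Z₀ = max(Y(0), a).

Let E_Y[ξ] = E[Y(T)ξ], and let Q be the probability measure with density Y(T)/Y(0). By Girsanov's theorem, dy = σ dB̃ + ½σ² ds for a Q-Brownian motion B̃. For adapted ξ ≥ 0 we have E∫Yξ ds = E_Y∫ξ ds.

Define a *target* z, with *gap* u = z − y, by the pathwise differential equation

z(0) = 1 + ln Z₀,  ż = ψ(u)σ²,  where ψ(u) = 2(1/u − 1)⁺.

The *clock* is ρ = z − z(0). Let τ(s) be the first time after s at which y reaches z(s), or T if there is none. The *tilt* is H_s = Y(τ(s))/Y(s). Optional stopping gives E[H_s | 𝒢_s] = 1.

**Lemma 5.** Almost surely u > 0 throughout [0, T]. Moreover:

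(a) 0 ≤ ln⁺(Y\*(s)/Z₀) − ρ(s) ≤ 1. In particular, ρ ≤ ℓ − 1.

(b) E_Y ∫ u⁻² 1[u<1] σ² ds ≤ 10ℓ·Y(0).

(c) ∫ Y(s)H_s dρ(s) ≥ (Y\*(T) − eZ₀)⁺, and E[ρ(T) − ρ(s) | 𝒢_s] ≤ 2.

*Proof.* The equation has a unique solution until u hits 0. Up to then, z is nondecreasing, exceeds y, and moves only while z < y + 1. This gives (a).

Let F(u) = u − 1 − ln u − (1−u)² for u < 1, and F(u) = 0 for u ≥ 1. Then F is C¹, F ≥ −1, and F(u) → ∞ as u → 0. Under Q we have du = −σ dB̃ + (ψ − ½)σ² ds. For u < 1 we also have u⁻² = 1 + ψ + ψ²/4. There, the drift of F(u) is at most

[(½ + ¾ψ − ⅜ψ²) − (1 − 2ψ)]σ² ≤ (−½u⁻² + 4ψ)σ².

Stop when u reaches 1/k. Since ∫ψσ² ds = ρ ≤ ℓ, Itô's formula gives

E^Q F(u) + ½E^Q ∫ u⁻² 1[u<1] σ² ds ≤ 4ℓ.

Letting k → ∞ shows that u never hits 0, and it proves (b).

If e^{z(s)} ≤ Y\*(T), then Y reaches e^{z(s)} after time s, so Y(s)H_s = e^{z(s)}. Integrating in z proves the first part of (c). Also, ρ(T) − ρ(s) ≤ 1 + ln(max_{r≥s} Y(r)/Y(s)). By Doob's maximal inequality, the logarithm has conditional mean at most 1. ∎

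### 4.3 Comparing two paths

**Lemma 6.** Let Y ≤ Y′ be paths with floors a and a′, and put λ = |ln(a′/a)|. With primes marking the objects built from Y′,

δ(Y,Y′) := E ∫ Y(s) |ρ̇′H′_s − ρ̇H_s| ds = O(√ℓ + λ)·Y′(0),  (6)

E_Y sup_s |ρ′(s) − ρ(s)| = O(1 + λ)·Y′(0).  (7)

*Proof.* Put R = y′ − y ≥ 0 and b = |σ′ − σ|. Under Q, dR = (σ′−σ)dB̃ − ½b² ds. Hence

E_Y ∫ b² ds ≤ 2Y(0)R(0) ≤ Y′(0).  (8)

The process e^R is a Q-martingale, so E^Q sup R ≤ R(0) + 1. Lemma 5(a) gives |ρ′ − ρ| ≤ 1 + sup R + R(0) + λ. This proves (7).

Since Y(T) ≤ Y′(T), Lemma 5(b) applied to both paths gives

E_Y ∫ (u⁻² 1[u<1] σ² + u′⁻² 1[u′<1] σ′²) ds ≤ 20ℓ·Y′(0).  (9)

Both tilts have conditional mean 1, so

δ(Y,Y′) ≤ E_Y ∫ |ρ̇′ − ρ̇| ds + E_Y ∫ min(ρ̇, ρ̇′)·E[|H′_s − H_s| | 𝒢_s] ds.  (10)

We bound the two terms in turn.

*The clocks.* Let η = u − u′ and w = ψ(u′) − ψ(u), so that ηw ≥ 0. Let u₋ ≤ u₊ be the two gaps, and let σ₋ be the volatility of the path with gap u₋. Then

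ρ̇′ − ρ̇ = wσ₋² + ζ, where ζ = ψ(u₊)(σ′² − σ²).

We have |ζ| ≤ b(ψ(u)|σ| + ψ(u′)|σ′|). By Cauchy–Schwarz, (8) and (9), E_Y∫|ζ| ds = O(√ℓ)Y′(0).

Define φ(η) = η for |η| ≤ 1, and φ(η) = sign(η)·max(2 − |η|, ℓ^{−1/2}) otherwise. Its primitive Φ with Φ(0) = 0 satisfies 0 ≤ Φ(η) ≤ 1 + |η|/√ℓ, |Φ′| ≤ 1 and Φ″ ≤ 1. We have dη = dR − (ρ̇′ − ρ̇)ds and |η(0)| ≤ R(0) + λ. Itô's formula therefore yields

E_Y ∫ φ(η)(wσ₋² + ζ) ds ≤ Y(0)Φ(η(0)) + E_Y ∫ b² ds = O(1 + λ/√ℓ)·Y′(0).

When ζ ≠ 0, both gaps are below 1, so φ(η) = η. With ν = |η|/u₊ ≤ 1, we then have φ(η)w = 2η²/(uu′) ≥ 2ν², and

|φ(η)ζ| ≤ 2νb(2|σ₋| + b) ≤ ν²σ₋² + 6b² ≤ ½φ(η)wσ₋² + 6b².

It follows that

E_Y ∫ φ(η)wσ₋² ds = O(1 + λ/√ℓ)·Y′(0).  (11)

If |η| ≥ ℓ^{−1/2}, then |w| ≤ √ℓ·φ(η)w. Otherwise |w| ≤ 2ℓ^{−1/2}u₋⁻²·1[u₋<1]. So (9) and (11) give

E_Y ∫ |w|σ₋² ds = O(√ℓ + λ)·Y′(0).  (12)

This bounds the first term of (10).

*The tilts.* Fix a time s at which both clocks move, so both gaps are below 1. Let ς = min(τ(s), τ′(s)), U = Y(ς)/Y(s) and U′ = Y′(ς)/Y′(s).

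Suppose ς = τ(s) < T. Then H_s = U = e^u, while H′_s ≤ e^{u′} ≤ H_s + e|η| and E[H′_s | 𝒢_ς] = U′. Using |x| = −x + 2x⁺, we get

E[|H′_s − H_s| | 𝒢_ς] ≤ |U − U′| + 2e|η|.

The case ς = τ′(s) < T is symmetric, and the case ς = T is immediate.

The contribution of |η| to (10) is covered by (12), because min(ρ̇, ρ̇′)|η| ≤ 2σ₋²|η|/u₋ ≤ |w|σ₋².

Given 𝒢_s, both U and U′ are probability densities. Their relative entropy is

E^Q[R(s) − R(ς) | 𝒢_s] = ½E^Q[∫_s^ς b² dr | 𝒢_s].

By Pinsker's inequality and Cauchy–Schwarz, the contribution of |U − U′| to (10) is at most

(ℓY(0))^{1/2} · (E_Y ∫ ρ̇(s) ∫_s^{τ(s)} b(r)² dr ds)^{1/2}.

If s ≤ r < τ(s) and ρ̇(s) > 0, then ln Y\*(r) < z(s) ≤ ln Y\*(r) + 1. For fixed r, such times s thus have dρ-measure at most 1. By (8), the contribution is at most √ℓ·Y′(0). This proves (6). ∎

### 4.4 The policy: proof of Proposition 4

Let W_i = Σ_{j∈N[i]} Y_j, which is a path with floor Σ_{j∈N[i]} C_j/2. Let ρ_i and H_{i,s} be its clock and tilt, and put r_i = ρ̇_i/(ℓ − ρ_i). For j ∈ N[i] we have Y_i ≤ W_j, so Lemma 6 applies to this pair with λ ≤ ln(dκ²). Fix an F_T-measurable x\* ∈ X with M·x\* = h(M).

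Independently of B, draw a Poisson process of points (s, ξ) ∈ [0,T] × ℝ₊ with unit intensity. Each point carries a fresh sample ω̂ of the whole Brownian path, conditioned on 𝒢_s. The point *calls* i if ξ ≤ r_i(s)·H_{i,s}(ω̂).

The first point that calls i gives it the allotment x\*_i(ω̂), unless an earlier point called a neighbor of i. In that case i is *blocked*.

Two adjacent inventories that both receive allotments receive them from the same point. Each constraint therefore sees only a part of a single vector x\*(ω̂) ∈ X. So the policy is feasible.

*Value without blocking.* Given B, calls to i arrive at rate r_i. The probability of no call before s is 1 − ρ_i(s)/ℓ, and the first call has density ρ̇_i/ℓ. If i were never blocked, its expected value would be

Val_i = ℓ⁻¹ E[x\*_i ∫ μ_i(s) H_{i,s} dρ_i(s)].

Let ρ and H be the clock and tilt of Y_i itself. Since x\*_iμ_i ≤ Y_i, substituting them changes ℓ·Val_i by at most δ(Y_i, W_i).

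The clock ρ moves only before Y_i is stopped, and then C_iμ_i = Y_i − K_i. Apply Lemma 5(c) to each increment of K_i. This gives E∫K_iH_s dρ = E∫K_i dρ ≤ 2Y_i(0).

Next, C_iM_i ≤ Y_i\*(T)·1[Y_i\*(T) ≥ C_i/2], and Doob's inequality gives Z₀·P(Y_i\*(T) ≥ C_i/2) ≤ Y_i(0). With the first part of Lemma 5(c), we obtain

ℓ·Val_i ≥ E[x\*_iM_i] − (e + 2)Y_i(0) − δ(Y_i, W_i).  (13)

*Loss from blocking.* An allotment to i at time s is worth at most Y_i(s). By optional stopping, the loss is at most E_{Y_i}[P(i is blocked | B)].

Blocking requires a point that calls a neighbor, does not call i, and precedes all calls to i. Counting such points gives

ℓ·P(i is blocked | B) ≤ Σ_{j∈N[i]} ∫ (ℓ − ρ_i)·E[(r_jH_{j,s} − r_iH_{i,s})⁺ | 𝒢_s] ds.

Now (ℓ − ρ_i)r_j = ρ̇_j + (ρ_j − ρ_i)r_j, and ∫r_j ds ≤ ln ℓ. So the term for j is at most

∫ E[|ρ̇_jH_{j,s} − ρ̇_iH_{i,s}| | 𝒢_s] ds + ln ℓ·sup|ρ_j − ρ_i|.

Compare both W_i and W_j with Y_i by Lemma 6. Under E_{Y_i}, this term is O(√ℓ + ln ℓ·ln(dκ))·(W_i(0) + W_j(0)).

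Finally, (4) gives

Σ_i Σ_{j∈N[i]} (W_i(0) + W_j(0)) ≤ 2d² Σ_i Y_i(0) ≤ 2d³A(μ).

Sum (13) over i and subtract the losses. Since the policy earns at most A(μ), Proposition 4 follows, and with it Theorem 1. ∎

## 5 NETWORKS WITH ARBITRARY CAPACITIES

*Proof of Theorem 2(a).* Let ε = 1/(4L). Call a product i that uses resource j *minor at j* if C_i ≤ εc_j/d.

For each j, remove the minor products from its constraint and subtract their capacities C_i from c_j. Keep all bounds x_i ≤ C_i. This defines a set X′ ⊂ X. At most d products use j, so its new capacity is at least (1−ε)c_j.

Two products that remain together in constraint j had capacities in (εc_j/d, c_j]. Hence X′ has degree at most Δ and capacity ratio at most d/(ε(1−ε)) ≤ 6dL. Theorem 1 gives CR(X′) ≤ L + O(d⁴√L).

Take an offline optimum for X, with totals x_i. Let k_i be an unbiased rounding of (1−2ε)x_i to an adjacent integer, and keep the k_i most valuable units of product i. This retains at least (1−2ε)OPT in expectation.

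A resource with a minor product has c_j ≥ d/ε. Its load is now at most (1−2ε)c_j + d ≤ (1−ε)c_j. So the kept units are feasible for X′, and CR(X) ≤ CR(X′)/(1−2ε). ∎

## 6 A MATCHING LOWER BOUND

We now prove Theorem 2(b). The network has many rigid solutions of almost equal value. No vector of current prices favors any of them by much, but the vector of *maximum* prices does.

### 6.1 The network

Let m = ⌈log_{3/2} θ⌉, and let k₁ be a large absolute constant. Let n be the least multiple of 8 that is at least k₁√m, and put ε = 1/(8n) = Θ(1/√L).

For k ∈ ℤ_n, let c(k) = cos((2k+1)π/n). Let f(k) = ½ if |c(k)| > 1/√2, and f(k) = −½ otherwise. By symmetry, each of c, f and cf sums to zero.

A *label* is an element of {0, …, m}. A *type* is a vector q = (q_0, …, q_m) ∈ ℤ_n^{m+1}. Each type has a table of Boolean variables Z_q(S), one for each set S of labels. The *dictator* j is the table S ↦ 1[j ∈ S].

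We use the dictatorship test of [12, §7.1], which runs the BLR test and the not-all-equal test together. It is a rational distribution over constraints on at most six table entries. Every dictator satisfies all of them. A table at relative distance δ from the nearest dictator violates a random one with probability at least c₀δ, where c₀ > 0 is absolute.

For a suitable large integer Λ, each type q owns the following constraints.

1. ⌈4/c₀⌉Λ constraints of the test on Z_q, in the test's proportions.
2. Λ constraints Z_q(S) = Z_{q+s}(S), spread uniformly over all S and all s ∈ {±1}^{m+1}.
3. εΛ constraints Z_q(S) ≠ Z_q(S △ S_q), spread uniformly over all S, where S_q = {j : f(q_j) > 0}.

As in [13], give every occurrence of a variable its own copy. Join the copies of each variable by equality constraints along a regular multigraph of fixed even degree and edge expansion at least 1. These equalities belong to the variable's type.

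As in [14], create a product for each constraint and each assignment of its copies that satisfies it. Give every product a private unit resource. Add one shared unit resource for each pair of products that disagree on a copy. The degree of this network is at most an absolute constant Δ₀.

Suppose every product of type q has price w(q). Then h(w) is the largest weight of simultaneously satisfiable constraints. We divide all revenues by Λn^{m+1}, so that sums over types become averages E_q.

Define Γ so that each type owns (Γ − ε/2)Λ constraints apart from those of kind 3. Then 1 ≤ Γ = O(1). Setting every table to the dictator j shows that

h(w) ≥ Γ·E_q w(q) + ε·E_q[w(q)f(q_j)] for all w ≥ 0 and all j.  (14)

**Lemma 7.** Let w(q) = Π_j w_j(q_j), where w_j = 1 + γ_j c and |γ_j| ≤ ½. Then h(w) ≤ Γ + O(ε/k₁).

*Proof.* View h(w) as the total weight minus the least penalty for violated constraints. Lower the penalty of each kind-2 constraint to min(w(q), w(q+s)). This can only raise the value.

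By expansion, setting all copies of a variable to their majority value does not increase the penalty. Next, replace Z_q by its nearest dictator J(q), at distance δ. This saves at least 4δw(q)Λ on kind 1 and costs at most (2 + 2ε)δw(q)Λ elsewhere.

Distinct dictators differ on half of their entries, and E_q w = 1. With q′ = q + s for a uniform s, we get

h(w) ≤ Γ + max_J { ε·E_q[w(q)f(q_{J(q)})] − ½·Cut(J) },  (15)

where Cut(J) = E[1[J(q) ≠ J(q′)]·min(w(q), w(q′))].

Since w_jf sums to zero, we can define a flow on the cycle ℤ_n by

F_j(k, k+1) = −F_j(k+1, k) = Σ_{i=0}^k w_j(i)f(i).

Then |F_j| ≤ n and w_j(q_j)f(q_j) = 2E_s F_j(q_j, q′_j).

Put w_{−j} = w/w_j and D_j = min(w_{−j}(q), w_{−j}(q′)). The quantity D_j is symmetric in q and q′, does not depend on s_j, and is at most 2min(w(q), w(q′)). The pair (q, q′) is exchangeable, so

E Σ_j 1[J(q)=j]·D_j·w_j(q_j)f(q_j)

= E Σ_j (1[J(q)=j] − 1[J(q′)=j])·D_j·F_j(q_j, q′_j) ≤ 4n·Cut(J).

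For fixed q, the difference ln w_{−j}(q′) − ln w_{−j}(q) is a sum of m independent terms. Each has size O(1/n) and mean O(1/n²). The sum thus has expected absolute value O(√m/n + m/n²) = O(1/k₁). Hence

0 ≤ w_{−j}(q) − E_s D_j ≤ O(1/k₁)·w_{−j}(q) for all q and j.

It follows that E_q[w(q)f(q_{J(q)})] ≤ 4n·Cut(J) + O(1/k₁). Since 4nε = ½, the lemma follows from (15). ∎

### 6.2 The prices: proof of Theorem 2(b)

Let μ_q = p·Π_j (1 + γ_j c(q_j)). Initially p = 1 and every γ_j = 0. There are m eras, and era j ∈ {1, …, m} has two stages.

1. γ_j moves as a Brownian motion until it reaches ±½.
2. p rises continuously to three times its value, unless it collapses to 0 and ends the input. It survives to gain a factor r with probability 1/r.

Each μ_q is a bounded martingale. Whenever μ_q ≥ 1, offer the products of type q, one per slot, at price min(μ_q, θ). To obtain finite inputs, make offers only on a fine time grid and round prices down to a fine grid. The resulting loss in E[OPT] tends to 0 by dominated convergence, so we ignore it.

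*Online revenue.* Every sale is made at a price no greater than the conditional mean of the final μ_q. By Lemma 7,

E[ALG] ≤ E h(final μ) ≤ Γ + O(ε/k₁).

*Offline revenue.* We have OPT = h(M), where now M(q) = min(θ, sup μ_q). Each μ_q starts at 1, has no upward jumps, and ends at 0 or at a value of at least (3/2)^m ≥ θ. Therefore E M(q) = L. Since M does not depend on q_0, label 0 in (14) always gives OPT ≥ Γ·E_q M.

Fix j ≥ 1 with 4.5^j ≤ θ. Consider the event that γ_j ends at +½ and p collapses in era j, having gained a factor r ≤ 1.01 in that era. Its probability is 3^{1−j}/202.

Since 3·½ = 3/2, every μ_q starts each era at its running maximum. Let −a ∈ [−½, 0] be the minimum of γ_j. On our event,

M(q) = 3^{j−1} · Π_{i<j} w_i(q_i) · χ(c(q_j)), where χ(x) = max(1 − ax, r(1 + x/2)).

For r = 1, the even part of χ is 1 + (¼ + a/2)|x|. The average of f·|c| over ℤ_n tends to (√2 − 1)/π > 0.13 as n grows. So for large n, the average of f·χ(c) is at least 0.03. Taking r ≤ 1.01 changes χ by at most 0.015, which leaves an average of at least 0.02.

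On this event, label j in (14) thus adds at least 0.02ε·3^{j−1} to Γ·E_q M. These events are disjoint, and for large θ there are at least L/2 of them. Hence E[OPT] ≥ L(Γ + c₁ε), where c₁ > 0 does not depend on k₁.

For k₁ large enough, we conclude that

CR(X) ≥ L·(Γ + c₁ε)/(Γ + O(ε/k₁)) = L + Ω(εL) = L + Ω(√L). ∎

## 7 CONCLUDING REMARKS

Some dependence on Δ is unavoidable. For integer θ, let one unit product conflict with θ mutually compatible unit products. Raise its price from 1 to θ, and then raise their common price from 1 to θ. This is the single-inventory problem with range θ², so the CR is at least 1 + 2 ln θ.

A general polynomial-time version of Theorem 2(a) is also unlikely. Offer all vertices of a bounded-degree conflict graph at a common price that rises from 1 to θ. An α-competitive algorithm then accepts an independent set whose expected size is essentially at least L/α times the maximum. That problem has no approximation scheme unless NP ⊆ BPP [13, 15].

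Three questions remain open: the right dependence on Δ, the smallest degree at which the √ln θ term appears, and efficient algorithms for networks whose offline problem is easy.
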